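# On the Optimal Convergence Rate of Memory-Efficient Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods are used on small devices because they store little more than the model. When every loss value carries its own noise, this economy has appeared to cost accuracy. For convex losses in dimension $d$, known methods with linear memory need $\mathrm{poly}(d)\,\epsilon^{-4}$ evaluations, while known methods attaining the optimal order $\mathrm{poly}(d)\,\epsilon^{-2}$ store at least a $d\times d$ matrix. We show that the matrix is unnecessary. We give a polynomial-time algorithm that minimizes any bounded continuous convex loss from $\mathrm{poly}(d,\log(1/\epsilon))\,\epsilon^{-2}$ noisy values in $O(d\log(d/\epsilon))$ bits, which is the order of the space needed to write down the answer. It also attains regret $\mathrm{poly}(d,\log T)\sqrt T$ for stochastic convex bandits, improving the $T^{3/4}$ bound known for linear memory. In federated learning, it gives the rate $(NHT)^{-1/2}$ under arbitrary heterogeneity. The algorithm recomputes its preconditioner from coarse, and therefore cheap, loss values whenever it needs it.

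## 1 Introduction

Zeroth-order optimization (ZOO) replaces backpropagation with forward passes. MeZO [19] regenerates its perturbations from seeds and so trains at the memory cost of inference. Ling et al. [17] brought it to federated learning (FL) and asked what convergence guarantees survive under such a memory budget.

For Lipschitz convex losses, the answer is known if two points can be evaluated on the same mini-batch with no further noise. The noise then cancels in the difference, and stochastic gradient descent is optimal [7]. The cancellation fails when samples cannot be reused, when participating clients change between evaluations, or when reported losses are perturbed for privacy.

With independent noise, the literature offers two choices. Gradient estimation [8] stores a few vectors but needs order $\epsilon^{-4}$ evaluations. Ellipsoid and Newton methods [1, 9, 13] need order $\epsilon^{-2}$, but they record the shape of the loss in $d^2$ numbers. This raises three questions:

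(**Q1**) Is quadratic memory necessary for the optimal rate? (**Q2**) Is it necessary for optimal cumulative loss during training? (**Q3**) What rate can memory-limited heterogeneous clients achieve together?

Lower bounds for related problems suggest that quadratic memory is necessary. With linear memory, feasibility problems need nearly $\epsilon^{-2}$ separation queries [3], and simulating one such query from noisy values naturally costs $\epsilon^{-2}$ samples. We prove that the answer to Q1 and Q2 is nevertheless no. Our contributions are as follows.

- We give an algorithm, ReZO, with the optimal dependence on the accuracy, up to logarithms, and the optimal order of memory (Theorem 3.1). It needs neither smoothness nor a Lipschitz bound.
- We obtain $\sqrt T$ regret with linear memory (Corollary 3.2).
- We obtain a federated rate with linear speedup and no heterogeneity term (Corollary 3.3).

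The table omits logarithms, and its last two columns omit polynomial factors in $d$.

| Method | Memory | Evaluations | Regret |
|---|---|---|---|
| Gradient estimation [8] | $d$ | $\epsilon^{-4}$ | $T^{3/4}$ |
| Ellipsoid and Newton methods [1, 9, 13] | at least $d^2$ | $\epsilon^{-2}$ | $T^{1/2}$ |
| **ReZO** | $d$ | $\epsilon^{-2}$ | $T^{1/2}$ |
| Lower bounds [24, 25] | $d$ | $\epsilon^{-2}$ | $T^{1/2}$ |

## 2 Preliminaries

### 2.1 Background and Related Works

**Memory-Efficient Federated ZOO.** The analyses in [16, 17, 19] study stationarity of smooth losses under a low effective rank condition, with shared mini-batches. We study global optimality of convex losses under independent noise, and we use none of their results.

**Convex Optimization from Noisy Values.** Flaxman et al. [8] obtained regret $T^{3/4}$ for Lipschitz losses. Agarwal et al. [1] obtained $\mathrm{poly}(d)\sqrt T$ in the stochastic setting, and later work reduced the polynomial [9, 13]. Order $d^2/\epsilon^2$ evaluations are necessary [24]. Hu et al. [10] showed that the usual bias and variance bounds for gradient estimators cannot yield the optimal rate. To our knowledge, no earlier method reaches that rate with polynomial dependence on $d$ and subquadratic memory.

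**Memory and Query Tradeoffs.** Woodworth and Srebro [25] posed the tradeoff for exact first-order oracles. Limited memory provably costs polynomial factors in $d$ [20, 21], and it costs far more for feasibility problems [3, 26]. Recursive cutting planes [4] reach linear memory with exponentially many queries in $d$.

**Borrowed Tools.** We use John's ellipsoid [11], barycentric spanners [2], finite differences at random points [14], and Renegar's radial reformulation [22]. Shifted rounding for reproducibility goes back to Saks and Zhou [23]. Modular arithmetic was used to solve linear systems in linear space in [18]. The principle that a random tilt selects a point of positive curvature is classical (see [6]), and our recentering step follows the volume argument of [15]. We combine these tools into a preconditioner that can be reproduced exactly from measurements much coarser than the target accuracy.

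### 2.2 Problem Formulation

**Objective.** We minimize $f$ over a convex body $\mathcal X\subset\mathbb R^d$ and write $f^*=\min f$. The Euclidean norm is $|\cdot|$ and its unit ball is $\mathbb B$. The *regret* of evaluations at $\theta_1,\theta_2,\dots\in\mathcal X$ is $\sum_i(f(\theta_i)-f^*)$.

**Memory.** We count the whole workspace of the algorithm, including scratch space and the output. Random bits can be read only once, so any seed must be stored. Observations are rounded as they are read.

**Parameters.** Fix $\alpha\in(0,1/3]$. For $\epsilon,\delta\in(0,1/2]$ and the radius $R$ below, put
$$\ell=\Big\lceil\log_2\frac{2dR}{\epsilon\delta}\Big\rceil,\qquad \lambda=C_0\,d\,\ell ,$$
where $C_0=C_0(\alpha)$ is a sufficiently large integer. Constants may depend on $\alpha$ unless they are called absolute.

### 2.3 Lemmas and Assumptions

**Assumption 1 (Bounded Convex Loss).** We have $\mathbb B\subset\mathcal X\subset R\mathbb B$, and a membership oracle for $\mathcal X$ is available. The loss $f:\mathcal X\to[0,1]$ is convex and continuous. We set $f=+\infty$ outside $\mathcal X$.

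**Assumption 2 (Noisy Values).** An evaluation at $\theta\in\mathcal X$ returns $f(\theta)$ plus noise. Given the past, the noise is centered and $\sigma$-sub-Gaussian, for a known $\sigma\le1$.

**Definition 2.1 (Comparison).** A comparison $(\theta,b,\pi)$ returns "below" or "above". It is *valid* if it returns "below" when $f(\theta)\le b-\pi$ and "above" when $f(\theta)\ge b+\pi$.

If $\theta\notin\mathcal X$ or $b\ge1$, a valid answer needs no evaluation of $f$. The next three lemmas are standard in substance. Their constants are absolute, and their proofs are in Appendix A.

**Lemma 2.2 (Cost of a Comparison).** For $\pi\le1$, a comparison can be made with $O(\log(2/\pi)+\lambda\sigma^2/\pi^2)$ evaluations. Except with probability $O(\log(2/\pi))e^{-\lambda}$, it is valid and has regret
$$O\Big(\log\frac2\pi+\lambda\sigma^2\,\frac{(b-f^*)_++\pi}{\pi^2}\Big).$$

**Lemma 2.3 (Linear Algebra by Recomputation).** Suppose the entries of a $d\times d$ matrix $W$ are $k$-bit dyadic numbers that can be requested one at a time. Then $\det W$ can be computed exactly in $\mathrm{poly}(d,k)$ time and $O(d(k+\log d))$ bits. If $W$ is invertible and $z$ has $k$-bit entries, the same resources give $W^{-1}z$ to accuracy $2^{-k}$.

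**Lemma 2.4 (Low-Accuracy Minimization).** Let $L\ge\lambda$, and let $Q\subset L\mathbb B$ be an axis-parallel box, possibly degenerate, with integer corners. Let $F=\mathbb E F_\omega$, where each $F_\omega$ is convex, $L$-Lipschitz and bounded by $L^{O(1)}$ on $(L+1)\mathbb B$. With probability $1-e^{-L}$, one can find a $1/L$-minimizer of $F$ on $Q$. This takes $O(d\log L)$ bits, $L^{O(1)}$ time, and $L^{O(1)}$ evaluations of sampled functions $F_\omega$ to accuracy $L^{-O(1)}$. The evaluation errors may be adversarial.

## 3 Main Results

### 3.1 Convergence Analysis with Linear Memory

**Theorem 3.1 (Optimal Rate with Linear Memory).** Under Assumptions 1 and 2, ReZO uses $O(d\ell)$ bits of memory and at most
$$(d\ell)^{O(1)}\Big(\frac{\sigma^2}{\epsilon^2}+\epsilon^{-\alpha}\Big)$$
evaluations. With probability at least $1-\delta$, its output satisfies $f(\hat\theta)\le f^*+\epsilon$ and its regret is at most $(d\ell)^{O(1)}(\sigma^2/\epsilon+\epsilon^{-\alpha})$. Its running time is polynomial in $d$, $R$, $1/\epsilon$ and $\log(1/\delta)$.

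For $\sigma=1$, the exponent of $1/\epsilon$ is optimal even with unlimited memory [24].

The memory is optimal up to a constant factor when $1/\epsilon\ge(dR/\delta)^{\Omega(1)}$. To see this, follow [25] and consider the losses $|\theta-\theta_0|/2$ on $\mathbb B$. They require at least $(4\epsilon)^{-d}$ different outputs, and hence $d\log_2(1/(4\epsilon))$ bits. This answers **Q1**.

**Corollary 3.2 (Square-Root Regret).** Over $T\ge4$ evaluations, expected regret $(d\log(RT))^{O(1)}\sqrt T$ is achievable with $O(d\log(dRT))$ bits.

This answers **Q2**.

### 3.2 Convergence Analysis in the Federated Case

Let $f=\frac1N\sum_{i=1}^Nf_i$, where $f_i(\theta)=\mathbb E_{\mathcal B\sim\mathcal D_i}F_i(\theta,\mathcal B)$ and $F_i\in[0,1]$. In each of $T$ rounds, the server sends a point. Each client returns its average loss at that point over $H$ fresh mini-batches.

**Corollary 3.3 (Federated Rate).** Suppose that $f$ satisfies Assumption 1. Fix $k\ge3$ and let $\ell'=\log(4dRNHT/\delta)$. With probability $1-\delta$, after $T$ rounds,
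$$f(\hat\theta)-f^*\le(d\ell')^{O_k(1)}\Big(\frac1{\sqrt{NHT}}+\frac1{T^{k}}\Big).$$
The optimizer uses $O_k(d\ell')$ bits on each machine, and each client uploads $O_k(\ell')$ bits per round.

The distributions $\mathcal D_i$ are arbitrary, and only the average loss must be convex. The first term dominates as soon as $T\ge(NH)^{1/(2k-1)}$. This answers **Q3**.

### 3.3 Implications

The results above follow from a statement that does not mention noise: almost all measurements can be coarse.

**Proposition 3.4 (Few Fine Comparisons).** Given valid comparisons, ReZO finds an $\epsilon$-minimizer with probability $1-\delta/2$, within the memory and time of Theorem 3.1. On this event it runs at most $\lambda$ iterations. Each iteration has a scale $t\in(\epsilon/8,1]$ and uses $O(\ell)$ *magnifications* $\kappa\ge1$. At magnification $\kappa$ it makes at most $\lambda^{O(1)}\kappa^\alpha$ comparisons, and these satisfy
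$$\pi\ge\lambda^{-O(1)}\kappa^{1-\alpha}t,\qquad b\le f^*+8\kappa t,\qquad b\ge\kappa t\ \text{ if }\kappa>1 .$$

The number of comparisons grows like $\kappa^\alpha$, while the statistical cost of each falls like $\kappa^{-2(1-\alpha)}$. Recomputation therefore does not affect the exponent of $\epsilon$.

There is no conflict with the lower bound of [3]. The separation oracle there changes its answers over time, whereas a fixed expected loss can be measured again.

## 4 Proof Outline

### 4.1 One Reproducible Preconditioner

Call a norm $\psi$ *$D$-round* if $|z|/D\le\psi(z)\le|z|$ for all $z$.

**Proposition 4.1 (Reproducible Preconditioner).** There is an absolute constant $C_1$ with the following property. Let $D\ge\lambda^{32}$, and let $\psi$ be $D$-round. Suppose $\psi$ can be evaluated to accuracy $D^{-C_1}$ at points of length at most $D^{C_1}$, with arbitrary errors that may change between calls.

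Using $O(d\log D)$ bits and at most $D^{C_1}$ evaluations and operations, one can construct, with probability $1-2^{-\lambda}$, a record of $O(d\log D)$ bits. The record defines a matrix $P=\rho W^{-1}$, with $\rho$ a power of two, such that:

1. $\psi\circ P$ is $D^{7/8}$-round.
2. Each entry of $W$ is an $O(\log D)$-bit dyadic number that can be recovered *exactly* from the record and two evaluations of $\psi$.

The rows of $W$ are approximate gradients of $\psi$ near one stored point. We choose this point by minimizing a smoothed and randomly tilted version of $\psi$. The tilt forces the smoothed Hessian to be large in every direction where $\psi$ is large, so nearby gradients detect all those directions. The nearby points come from a pairwise independent sequence, so each row is specified by a short index.

### 4.2 Proof of Theorem 3.1

ReZO maintains a center inside a sublevel set of height about $t$. It preconditions this set by applying Proposition 4.1 along a sequence of sublevel sets of heights $\kappa_0t>\kappa_1t>\cdots$. At height $\kappa t$ we keep $D=\kappa^\beta$ for a small constant $\beta$, so measurements of accuracy about $\kappa^{1-\alpha}t$ suffice.

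Exact recovery is essential. A factor built from coarse measurements is a fixed rational matrix, so it can be applied to high precision without finer measurements. The numbers $\log\kappa_j$ decrease geometrically, which bounds both the memory and the amount of nested recomputation.

In the final coordinates, Lemma 2.4 either finds a better center or halves $t$. A volume argument bounds the number of iterations.

## 5 Conclusion

For convex losses observed with noise, linear memory suffices for the optimal dependence on the accuracy and on the horizon, up to logarithms. The polynomial in $d$ has a very large degree, so ReZO is not a practical method for tuning language models. We do not treat nonconvex or adversarially changing losses. We also do not settle whether $\mathrm{poly}(d,\log(1/\epsilon))$ exact queries suffice with linear memory [25].

## References

[1] A. Agarwal, D. Foster, D. Hsu, S. Kakade, A. Rakhlin. Stochastic convex optimization with bandit feedback. *SIAM J. Optim.*, 2013.

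[2] B. Awerbuch, R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[3] M. Blanchard. Gradient descent is Pareto-optimal in the oracle complexity and memory tradeoff for feasibility problems. arXiv:2404.06720.

[4] M. Blanchard, J. Zhang, P. Jaillet. Memory-constrained algorithms for convex optimization. NeurIPS, 2023.

[5] L. Csanky. Fast parallel matrix inversion algorithms. *SIAM J. Comput.*, 1976.

[6] D. Drusvyatskiy, A. Lewis. Generic nondegeneracy in convex optimization. *Proc. AMS*, 2011.

[7] J. Duchi, M. Jordan, M. Wainwright, A. Wibisono. Optimal rates for zero-order convex optimization: the power of two function evaluations. *IEEE Trans. Inf. Theory*, 2015.

[8] A. Flaxman, A. Kalai, H. B. McMahan. Online convex optimization in the bandit setting: gradient descent without a gradient. SODA, 2005.

[9] H. Fokkema, D. van der Hoeven, T. Lattimore, J. Mayo. Online Newton method for bandit convex optimisation. COLT, 2024.

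[10] X. Hu, L. A. Prashanth, A. György, C. Szepesvári. (Bandit) convex optimization with biased noisy gradient oracles. AISTATS, 2016.

[11] F. John. Extremum problems with inequalities as subsidiary conditions. 1948.

[12] A. Nemirovski, A. Juditsky, G. Lan, A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 2009.

[13] T. Lattimore, A. György. A second-order method for stochastic bandit convex optimisation. COLT, 2023.

[14] Y. T. Lee, A. Sidford, S. Vempala. Efficient convex optimization with membership oracles. COLT, 2018.

[15] H. W. Lenstra. Integer programming with a fixed number of variables. *Math. Oper. Res.*, 1983.

[16] Z. Li, B. Ying, Z. Liu, C. Dong, H. Yang. Converge faster, talk less: Hessian-informed federated zeroth-order optimization. arXiv:2506.02370.

[17] Z. Ling, D. Chen, L. Yao, Y. Li, Y. Shen. On the convergence of zeroth-order federated tuning for large language models. KDD, 2024.

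[18] Y. Liu, H.-A. Nguyen, J. Yang. Numerical linear algebra in linear space. Preprint, 2025.

[19] S. Malladi et al. Fine-tuning language models with just forward passes. NeurIPS, 2023.

[20] A. Marsden, V. Sharan, A. Sidford, G. Valiant. Efficient convex optimization requires superlinear memory. arXiv:2203.15260.

[21] M. Menart, A. Nikolov, O. Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827.

[22] J. Renegar. "Efficient" subgradient methods for general convex optimization. *SIAM J. Optim.*, 2016.

[23] M. Saks, S. Zhou. $\mathrm{BP_HSPACE}(S)\subseteq\mathrm{DSPACE}(S^{3/2})$. *JCSS*, 1999.

[24] O. Shamir. On the complexity of bandit and derivative-free stochastic convex optimization. COLT, 2013.

[25] B. Woodworth, N. Srebro. Open problem: the oracle complexity of convex optimization with limited memory. COLT, 2019.

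[26] J. Yu, M. Blanchard. Exponential memory/query-complexity tradeoffs in high-accuracy feasibility problems. arXiv:2611.29320.

## Appendix

Appendix A proves the three lemmas, Appendix B proves Proposition 4.1, Appendix C defines ReZO and proves Proposition 3.4, and Appendix D deduces the main results.

## A Full Proof of Lemmas

### A.1 Proof of Lemma 2.2

At stage $i=0,1,\dots$, let $\pi_i=2^{-i}$. Average $O(1+\lambda\sigma^2/\pi_i^2)$ observations, each rounded to accuracy $\pi_i/2$. The average is within $\pi_i$ of $f(\theta)$ except with probability $e^{-\lambda}$.

If the average exceeds $b+\pi_i$, answer "above". Otherwise continue. At the first stage with $\pi_i\le\pi/2$, answer by comparing the average with $b$.

When all averages are accurate, the answer is valid. Moreover, stage $i$ is reached only if $f(\theta)-f^*\le\min\{1,(b-f^*)_++4\pi_i\}$. Summing over the stages gives both bounds. ∎

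### A.2 Proof of Lemma 2.3

Scale $W$ to be integral. Its determinant has $O(d(k+\log d))$ bits.

Fix a prime $p>d$. Compute $\operatorname{tr}W,\dots,\operatorname{tr}W^d$ modulo $p$ by repeatedly multiplying each coordinate vector by $W$. This stores $O(d)$ residues. Newton's identities then give $\det W$ modulo $p$, as in [5].

Process $O(d(k+\log d))$ successive primes, each with $O(\log(2dk))$ bits, and combine the residues incrementally by the Chinese remainder theorem. Cramer's rule gives the coordinates of $W^{-1}z$ one at a time, and each is rounded before the next is computed. ∎

### A.3 Proof of Lemma 2.4

Let $\mu=L^{-4}$ and $F^\mu(z)=\mathbb EF(z+\mu u)$, with $u$ uniform in $[-\frac12,\frac12]^d$. Then $|F^\mu-F|\le L^{-2}$ on $Q$.

To estimate $\partial_jF^\mu(z)$, evaluate $F_\omega(z+\mu u)$ with $u_j$ set to $\frac12$ and to $-\frac12$, and divide the difference by $\mu$. The resulting vector is unbiased and has length at most $L^2$.

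Run $n=\lceil L^{12}\rceil$ steps of projected stochastic gradient descent with step size $\eta=L^{-6}$. By the usual telescoping bound [12] and Azuma's inequality, with probability $1-e^{-L}$ the average iterate has error at most
$$\frac{2L^2}{\eta n}+\frac{\eta L^4}{2}+O\big(L^3\sqrt{L/n}\big)=O(L^{-2}).$$
Errors of size $L^{-20}$ in the evaluations and in the stored coordinates add $O(L^{-2})$. The total is at most $1/L$. ∎

## B Full Proof of Proposition 4.1

Let $\tau$ be the largest power of two with $\tau^2\le1/D$. Then
$$\tau^2|v|\le\psi(v)\le|v|,\qquad \tau\le\lambda^{-16}.$$
We describe one trial. It ends with a test that it passes with probability at least $0.7$, and any trial that passes yields the required record.

### B.1 A Point with Curvature

Let $u$ be the sum of three independent uniform points of $[0,1]^d$. Its coordinates are independent and have a $C^1$ density $\varphi\le1$. Also $\int\varphi'^2/\varphi\le6$, because the integrand is at most $2$ on $(0,3)$.

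Define
$$\bar\psi(x)=\mathbb E\psi(x+u),\qquad \Sigma(x)=\mathbb E\big[\nabla\psi(x+u)\nabla\psi(x+u)^\top\big].$$
The function $\bar\psi$ is convex and $C^2$. Differentiating the density and applying the Cauchy–Schwarz inequality gives
$$v^\top\nabla^2\bar\psi(x)v\le\sqrt6\,|v|\sqrt{v^\top\Sigma(x)v},\qquad \|\Sigma(x)-\Sigma(x')\|_{\rm op}\le\sqrt6\,|x-x'|. \tag{1}$$

Draw $y$ uniformly from $[0,1]^d$, and let
$$x(y)=\arg\min_x\ \bar\psi(x)+\tfrac12|\tau x-y|^2,\qquad \mathcal H=\nabla^2\bar\psi(x(y)).$$
The objective is at most $4d$ at the origin. Hence $\psi(x(y))\le7d$ and $|x(y)|\le4\sqrt d/\tau$. By the implicit function theorem, the Jacobian of $x(\cdot)$ is $\tau(\mathcal H+\tau^2I)^{-1}$.

John's theorem gives a symmetric positive definite matrix $A$ with $|Av|\le\psi(v)\le\sqrt d\,|Av|$. In particular $A\preceq I$, so $v^\top Av\ge|Av|^2\ge\psi(v)^2/d$.

Each coordinate of $Ax(y)$ lies in $[-7d,7d]$. Integrating its derivative along the corresponding coordinate of $y$ gives
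$$\mathbb E\operatorname{tr}\big(\tau A(\mathcal H+\tau^2I)^{-1}\big)=\mathbb E\operatorname{div}_y\big(Ax(y)\big)\le14d^2 .$$
The trace is nonnegative, so it is at most $140d^2$ with probability at least $0.9$. In that case $\tau A\preceq140d^2(\mathcal H+\tau^2I)$, and therefore
$$\tau\,\psi(v)^2\le140\,d^3\big(v^\top\mathcal Hv+\tau^2|v|^2\big)\qquad\text{for all }v. \tag{2}$$

Apply Lemma 2.4 to this objective on $[-\tau^{-2},\tau^{-2}]^d$, with $L=\tau^{-11}$. Only $O(\log D)$ bits of each coordinate of $y$ and $u$ are needed. The objective is $\tau^2$-strongly convex, so with probability at least $0.9$ we obtain a point $\hat x$ with $|\hat x-x(y)|\le\tau^4/3$. By (1),
$$\|\Sigma(\hat x)-\Sigma(x(y))\|_{\rm op}\le\tau^4. \tag{3}$$

### B.2 Candidate Points

Choose a prime $p\in[\tau^{-12},2\tau^{-12}]$. Draw and store independent uniform vectors $\mathbf a_k,\mathbf b_k\in\mathbb Z_p^d$ for $k=1,2,3$. For $1\le i\le m=10\tau^{-8}$, set
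$$q_i=\hat x+\frac1p\sum_{k=1}^3\big((\mathbf a_k+i\,\mathbf b_k)\bmod p\big).$$
For the analysis only, add to each $q_i$ three independent uniform points of $[0,1/p)^d$, and call the result $\tilde q_i$. Given $\hat x$, the points $\tilde q_i$ are pairwise independent and distributed as $\hat x+u$.

Let $\mu=\tau^7$. Write $g^+(q)$ and $g^-(q)$ for the vectors of forward and backward difference quotients of $\psi$ with step $\mu$, and put
$$\mathrm{gap}(q)=\sum_j\big(g_j^+(q)-g_j^-(q)\big).$$
Every subgradient at $q$ lies coordinatewise between $g^-(q)$ and $g^+(q)$. It is therefore within distance $\mathrm{gap}(q)$ of $g^+(q)$.

Along any coordinate line, $\psi''$ is a measure of mass at most $2$. A second difference integrates this measure against a tent function of area $\mu^2$. Since $\varphi\le1$, we get $\mathbb E\,\mathrm{gap}(\tilde q_i)\le2d\mu$.

Call $i$ *regular* if $\mathrm{gap}(\tilde q_i)\le\tau^2/10$. By Markov's inequality, $i$ fails to be regular with probability at most $20d\tau^5\le\tau^4$.

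The matrices $\nabla\psi(\tilde q_i)\nabla\psi(\tilde q_i)^\top\mathbf 1\{i\text{ regular}\}$ are pairwise independent and have Frobenius norm at most $1$. By Chebyshev's inequality, their average is within $\tau^4$ of its mean with probability at least $0.9$. Together with (3), this gives
$$v^\top\Sigma(x(y))v\le\max_{i\text{ regular}}\langle\nabla\psi(\tilde q_i),v\rangle^2+3\tau^4|v|^2\qquad\text{for all }v. \tag{4}$$

### B.3 Reproducible Rows

To *visit* index $i$, evaluate $\psi$ at $q_i$ and at all $q_i\pm\mu e_j$ to accuracy $\tau^{12}$. Reject the index if the measured gap exceeds $\tau^2/4$. Otherwise we hold an estimate $\hat g$ of $g^+(q_i)$ with coordinate errors at most $\tau^4$.

Choose a *tag* $k\in\{0,\dots,8d-1\}$ such that every number $\tau^{-4}\hat g_j+k$ is at distance at least $3$ from $8d\,\mathbb Z$. Each coordinate excludes at most six tags, so one exists. Define the row $w$ by
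$$w_j=8d\,\tau^4\Big\lfloor\frac{\tau^{-4}\hat g_j+k}{8d}\Big\rfloor .$$
Any later estimate of $g^+_j(q_i)$ differs from $\hat g_j$ by at most $2\tau^4$, and so gives the same $w_j$. Thus the pair $(i,k)$ and two evaluations recover $w_j$ exactly.

We have $|w-g^+(q_i)|\le9d^{3/2}\tau^4\le\tau^2/4$. Measurement error changes the gap by at most $\tau^2/20$. Passing from $q_i$ to $\tilde q_i$ changes both the gap and $g^+$ by at most $\tau^2/20$. Two facts follow.

- Every accepted row is within $\tau^2$ of a subgradient of the norm $\psi$. Hence
$$|\langle w,v\rangle|\le\psi(v)+\tau^2|v|\le2\psi(v). \tag{5}$$
- Every visit to a regular index is accepted, and its row is within $\tau^2$ of $\nabla\psi(\tilde q_i)$.

We also admit $\tau^2e_1,\dots,\tau^2e_d$ as candidate rows. They satisfy (5) as well.

### B.4 Selection and Verification

Start from $W=\tau^2I$ and scan all candidates. Whenever replacing a row of $W$ by the current candidate more than doubles $|\det W|$, make the replacement. Stop after a full scan with no replacement. Rows are stored as pairs $(i,k)$, and determinants are computed by Lemma 2.3.

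All rows have length at most $2$, so there are at most $d\log_2(2\tau^{-2})$ replacements.

By Cramer's rule, every candidate in the last scan is a combination of the rows of $W$ with coefficients in $[-2,2]$. Every such candidate $w$ therefore satisfies the first inequality below, and the rows $\tau^2e_j$ give the second:
$$|\langle w,v\rangle|\le2\|Wv\|_1,\qquad \tau^2|v|\le2\sqrt d\,\|Wv\|_1. \tag{6}$$

Suppose that (2), (3) and (4) hold, which has probability at least $0.7$. By (1), (4) and (6),
$$v^\top\mathcal Hv+\tau^2|v|^2\le|v|\Big(\sqrt6\big(2\|Wv\|_1+3\tau^2|v|\big)+\tau^2|v|\Big)\le46\,d^2\tau^{-2}|Wv|^2 .$$
Inequality (2) then gives $\psi(v)\le81d^{5/2}\tau^{-3/2}|Wv|$.

The test evaluates each $\psi(W^{-1}e_j)$ to accuracy $1$, and passes if all values are at most $82d^{5/2}\tau^{-3/2}$. By (6), these points have length $D^{O(1)}$. We have just shown that the test passes with probability at least $0.7$.

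Whenever the test passes, (5) and the triangle inequality give
$$\frac{|z|}{2\sqrt d}\le\psi(W^{-1}z)\le83\,d^3\tau^{-3/2}|z| .$$
The ratio of the two bounds is at most $\lambda^4D^{3/4}/2\le D^{7/8}/2$. A suitable power of two $\rho$ therefore makes $\psi\circ(\rho W^{-1})$ a $D^{7/8}$-round norm.

Run at most $\lambda$ trials. The record consists of $\hat x$, $p$, $\rho$, the six seed vectors and the $d$ row descriptions. All counts, lengths and inverse accuracies above are bounded by an absolute power of $D$. ∎

## C Full Proof of Proposition 3.4

### C.1 State and Radial Functions

The state of ReZO is a triple $(c,h,t)$. Let $S=\{v:f(c\pm v)\le h\}$, and fix a power of two $r\in[(\epsilon/32)^3,2(\epsilon/32)^3]$. We maintain
$$f(c)\le h-t,\qquad h\le f^*+8t,\qquad r\mathbb B\subset S. \tag{7}$$

For $\kappa\ge1$, put $h_\kappa=h+(\kappa-1)t$. For $s\in\{0,1\}$, define
$$\gamma_{\kappa,s}(v)=\inf\{g>0:\ f(c+v/g)\le h_\kappa-st/g\},\qquad \nu_\kappa(v)=\max_\pm\gamma_{\kappa,0}(\pm v).$$
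Here $\gamma_{\kappa,s}(v)$ is the gauge of the convex set $\operatorname{epi}f-(c,h_\kappa)$ at the point $(v,-st)$. Hence $\nu_\kappa$ is a norm, and $\gamma_{\kappa,s}$ is convex, $1$-Lipschitz with respect to $\nu_\kappa$, and at most $\nu_\kappa+1$. The unit ball of $\nu_1$ is $S$. Convexity and (7) give
$$\frac{|v|}R\le\nu_\kappa(v)\le\frac{|v|}r,\qquad \nu_\kappa\le\nu_{\kappa'}\le\frac{\kappa}{\kappa'}\,\nu_\kappa\quad(1\le\kappa'\le\kappa). \tag{8}$$

These functions can be evaluated by comparisons. By convexity, $g\,(f(c+v/g)-f(c))$ is nonincreasing in $g$. Since $h_\kappa-f(c)\ge\kappa t$, the function
$$g\mapsto g\,\big(f(c+v/g)-h_\kappa\big)+st$$
decreases at rate at least $\kappa t$ wherever it is finite.

Suppose that $\gamma_{\kappa,s}(v)\le G$ and $0<g\le G$. The comparison
$$\theta=c+v/g,\qquad b=h_\kappa-st/g,\qquad \pi=\kappa t\,\xi/G \tag{9}$$
then orders $g$ and $\gamma_{\kappa,s}(v)$ correctly whenever they differ by at least $\xi$. Bisection finds $\gamma_{\kappa,s}(v)$ to accuracy $2\xi$ with $O(\log(G/\xi))$ comparisons.

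### C.2 The Sequence of Preconditioners

Let $\beta=\alpha/(2C_1+1)$. Let $k_0$ be the least integer with $2^{\beta k_0}\ge\max\{R/r,\lambda^{32}\}$, so that $k_0=O(\ell)$. Define
$$\kappa_j=2^{k_j},\qquad D_j=\kappa_j^\beta,\qquad k_{j+1}=k_j-\lfloor\beta k_j/16\rfloor .$$
Let $J$ be the first index with $D_J<\lambda^{32}$. For $j<J$ we have $k_{j+1}\le(1-\beta/32)k_j$. Consequently $\sum_jk_j=O(\ell)$. Also $\lambda\le\kappa_J\le\lambda^{32/\beta}$.

We construct matrices $M_j$ such that $\psi_j=\nu_{\kappa_j}\circ M_j$ is $D_j$-round. By (8), we may take $M_0=rI$.

Given $M_j$, apply Proposition 4.1 to $\psi_j$ to obtain $P_j$, and set
$$M_{j+1}=\frac{\kappa_{j+1}}{\kappa_j}\,M_jP_j .$$
By (8),
$$\frac{\kappa_{j+1}}{\kappa_j}\,\psi_j(P_jz)\le\psi_{j+1}(z)\le\psi_j(P_jz).$$
The right side is at most $|z|$. The left side is at least $D_j^{-15/16}|z|\ge|z|/D_{j+1}$. This completes the induction.

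Finally, let $M=M_J/\kappa_J$ and $\Lambda=\kappa_J^2=\lambda^{O(1)}$. By (8),
$$|z|/\Lambda\le\nu_1(Mz)\le|z|. \tag{10}$$
Only the $J$ records are stored.

### C.3 The Algorithm

Start from $(c,h,t)=(0,5,1)$. Repeat the following steps while $t>\epsilon/8$, and then output $c$.

**Step 1: precondition.** Erase the old records and construct $M$ for the current state.

**Step 2: try to recenter.** Use Lemma 2.4 to minimize $\gamma_{1,0}(Mz)$ on each of the $2d$ facets of $[-5\Lambda,5\Lambda]^d$. For each result $z$, round $Mz$ to a dyadic vector $w$ and estimate $\gamma_{1,0}(w)$. Allow error $1/(10\lambda)$ in each of these three operations, measuring the rounding error in $\nu_1$. If some estimate is at most $0.9/\lambda$, set $c\leftarrow c+w$ and begin the next iteration.

**Step 3: otherwise, descend.** Use Lemma 2.4 to minimize $\gamma_{1,1}(Mz)$ on $[-10\lambda\Lambda,10\lambda\Lambda]^d$. By rounding and evaluating the result, obtain a dyadic vector $v$ and a number $g>\gamma_{1,1}(v)$. Choose $g$ within $2^{-7}$ of the minimum over this cube, with $1/g$ a dyadic number of constant length. Set
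$$a=c+v/g,\qquad h^\circ=h-t/g,\qquad (c,h,t)\leftarrow\big(\tfrac78a+\tfrac18c,\ h^\circ+3t,\ t/2\big).$$

We now verify the invariants, assuming that the randomized subroutines succeed. Primes denote the new state.

*Recentering.* We have $\gamma_{1,0}(w)\le1/\lambda$, and $\nu_1(w)\ge4$ by (10). Convexity gives
$$h-f(c')\ge(1-1/\lambda)(h-f(c)),\qquad S'\supset(1-2/\lambda)S+[-w,w].$$
Every chord of $S$ parallel to $w$ has length at most $2|w|/\nu_1(w)$. Projecting along $w$ therefore gives
$$\operatorname{vol}S'\ge(1-2/\lambda)^{d-1}\nu_1(w)\operatorname{vol}S\ge2\operatorname{vol}S .$$

*Descent.* If Step 2 makes no move, then $\gamma_{1,0}(Mz)\ge1/(2\lambda)$ on every facet. By homogeneity, $\{f\le h\}-c$ lies in the image under $M$ of the cube used in Step 3.

Let $\theta^*$ minimize $f$. From its definition, $\gamma_{1,1}$ has minimum
$$g^*=\frac t{h-f^*}\in[1/8,1],$$
attained at $g^*(\theta^*-c)$. This point also lies in the image of the cube. Hence $g\le g^*+2^{-7}$, and
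$$f^*\le f(a)\le h^\circ\le f^*+t/2 .$$
It follows that $h'\le f^*+8t'$. For every $\theta$ with $f(\theta)\le h$,
$$f\big(\tfrac78a+\tfrac18\theta\big)\le h^\circ+t=h'-4t' .$$
Thus $f(c')\le h'-4t'$ and $S'\supset S/8$.

*Number of iterations.* There are at most $\log_2(16/\epsilon)$ descents. Initially $S\supset\mathbb B$, and always $S\subset R\mathbb B$. Comparing volumes bounds the number of recenterings by
$$d\log_2R+3d\log_2(16/\epsilon)\le\lambda/2 .$$
We have $h-f(c)\ge4t$ initially and after each descent. At all times, therefore,
$$h-f(c)\ge4t(1-1/\lambda)^{\lambda/2}\ge t .$$
The set $S$ always contains the ball of radius $(\epsilon/16)^3(1-2/\lambda)^{\lambda/2}\ge r$. This proves (7) by induction. At termination, $f(c)\le f^*+8t\le f^*+\epsilon$.

There are at most $\lambda(J+2d+1)$ calls to the randomized subroutines, and each fails with probability at most $2^{-\lambda}$. The total failure probability is at most $\delta/2$.

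### C.4 Memory

Say that evaluations of $\psi_j$ have *level* $j<J$, and that the evaluations in Steps 2 and 3 have level $J$.

An evaluation at level $j$ first applies the factors $P_{j-1},\dots,P_0$ in turn, with their scalings, and then bisects using (9). Each $P_i$ is applied by Lemma 2.3. Every requested entry of its matrix $W$ is recovered from two evaluations at level $i$. The accuracy of those evaluations is $D_i^{-C_1}$, regardless of the accuracy required by the caller.

We round after each factor. By (8), a rounding error $e$ in the coordinates of $M_i$ changes the value being computed by at most $\kappa_i|e|$. The exact intermediate vector in those coordinates has length at most $D_i$ times that of the input. Input lengths and inverse accuracies at all levels $j\ge i$ are $\kappa_i^{O(1)}$. So $O(k_i)$ bits per coordinate suffice when applying $P_i$.

The nested applications that are active at any moment have distinct indices $i$. Together with the records and the construction in progress, they occupy
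$$O\Big(d\sum_ik_i\Big)=O(d\ell)$$
bits. The center $c$ and the height $h$ are sums of at most $\lambda+1$ dyadic terms with $O(\ell)$ bits per coordinate, so they fit as well.

### C.5 Number of Comparisons

Consider one iteration, and let $n_i$ count the evaluations at levels $i$ and above. Lemma 2.4 and (10) give $n_J=\lambda^{O(1)}$.

Constructing $P_i$ takes at most $D_i^{C_1}$ evaluations at level $i$. Each evaluation at a higher level applies $P_i$ once, which takes at most $B=\lambda^{O(1)}$ evaluations at level $i$. Hence $n_i\le D_i^{C_1}+(B+1)n_{i+1}$, and by induction
$$n_i\le(B+2)^{J-i}\big(D_i^{C_1}+n_J\big).$$

Write $\kappa_i=\lambda^x$, where $x\ge1$. The geometric decrease of the $k_j$ gives $J-i=O(1+\ln x)$. For a constant $K=K(\alpha)$,
$$(B+2)^{J-i}\le\lambda^{K(1+\ln x)}\le\lambda^{K\ln(K/\beta)+\beta x}=\lambda^{O(1)}\kappa_i^\beta .$$
Thus $n_i\le\lambda^{O(1)}\kappa_i^\alpha$. Each evaluation makes $O(\ell)$ comparisons of its own.

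At level $i<J$, the magnification is $\kappa_i$ and $s=0$. By (7) and (9),
$$\pi=\Omega\big(\kappa_it\,D_i^{-2C_1}\big)=\Omega\big(\kappa_i^{1-\alpha}t\big),\qquad \kappa_it\le b\le f^*+8\kappa_it .$$
At level $J$, the magnification is $1$, with $\pi\ge t\lambda^{-O(1)}$ and $b\le f^*+8t$.

Finally, $\kappa_0=(R\lambda/\epsilon)^{O(1)}$, so the running time is polynomial. ∎

## D Full Proof of Main Results

### D.1 Proof of Theorem 3.1

Answer the comparisons of Proposition 3.4 by Lemma 2.2. If $\kappa>1$ and $\kappa t\ge1$, then $b\ge1$ and no evaluation of $f$ is needed. Only magnifications $\kappa\le1/t\le8/\epsilon$ remain.

In one iteration, such a magnification costs at most
$$\lambda^{O(1)}\kappa^\alpha\Big(1+\frac{\sigma^2}{\kappa^{2-2\alpha}t^2}\Big)\le\lambda^{O(1)}\Big(\epsilon^{-\alpha}+\frac{\s|igma^2}{\epsilon^2}\Big)$$
evaluations. Its regret is at most
$$\lambda^{O(1)}\kappa^\alpha\Big(1+\frac{\sigma^2\kappa t}{\kappa^{2-2\alpha}t^2}\Big)\le\lambda^{O(1)}\Big(\epsilon^{-\alpha}+\frac{\sigma^2}{\epsilon}\Big),$$
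where we used $3\alpha\le1$. Summing over $O(\ell)$ magnifications and at most $\lambda$ iterations gives the stated bounds.

To bound the failure probability, couple the execution with one in which every inaccurate sample average is replaced by the true value. All comparisons in the second execution are valid, so Proposition 3.4 applies to it. The probability that it succeeds while the two executions differ is at most $\lambda^{O(1)}\epsilon^{-\alpha}e^{-\lambda}\le\delta/2$.

The algorithm stops and outputs $0$ if it would exceed its memory, time or evaluation budget. These three bounds therefore hold on every run. ∎

### D.2 Proof of Corollary 3.2

Run ReZO with $\alpha=1/3$, $\epsilon=T^{-1/2}$ and $\delta=1/T$, stopping at time $T$ if necessary. Play its output in all remaining rounds. Those rounds add regret at most $\epsilon T=\sqrt T$, and failure adds at most $1$ in expectation. ∎

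### D.3 Proof of Corollary 3.3

The mean of the replies is an average of $NH$ independent variables in $[0,1]$, and its expectation is $f(\theta)$. By Hoeffding's lemma, one round is one evaluation with $\sigma=(NH)^{-1/2}$. Lemma 2.2 tolerates rounding the replies to $O_k(\ell')$ bits.

Apply Theorem 3.1 with $\alpha=1/k$ and
$$\epsilon=K\big((NHT)^{-1/2}+T^{-k}\big),\qquad K\ge1 .$$
Then $\ell=O(\ell')$, and the number of rounds is at most $(d\ell')^{O_k(1)}\,T\,(K^{-2}+K^{-1/k})$. This is at most $T$ for a suitable $K=(d\ell')^{O_k(1)}$. If the resulting $\epsilon$ exceeds $1/2$, then every point of $\mathcal X$ has error at most $2\epsilon$, and the bound holds trivially. ∎
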